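# Reusable Sketches for Covariance Testing: The Price of a Fixed Design

Claude

*Autonomous unpublished manuscript*

***Abstract*—In sketched covariance testing, $p$-dimensional Gaussian samples are compressed to dimension $m$ and then used to detect a change of at most $d$ entries per row in a known covariance matrix. We ask how many samples are needed when $k$ sketching matrices are fixed once and must serve every null covariance with bounded variances and every such change. If the changed entries move by at least $\gamma$, we show that the answer is of order $(p/m)^2(1+p/(km))^2\gamma^{-2}\log p$. This holds whenever $km^2$ exceeds a constant multiple of $dp$, which up to the constant is necessary for all changes to be visible. Thus the fourth power of the compression ratio is the true cost of one reusable sketch, and about $p/m$ different sketches are necessary and sufficient to bring the exponent down to two.**

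## I. Introduction

A sketching matrix is often a physical object, such as a pooling protocol or the wiring of a sensor array. It is built once and then used for many experiments whose correlation structure was unknown when it was built.

Dasarathy, Shah and Baraniuk [1] introduced the problem of testing $\Sigma=\Sigma_0$ from sketches $AX_1,\dots,AX_n$, where $X_i\sim\mathcal N(0,\Sigma)$, $A\in\mathbb R^{m\times p}$, and $\Sigma-\Sigma_0$ has few nonzeros in each row. Their test needs a sample size growing like $(p/m)^4$. Its guarantee depends on $\Sigma_0$ only through the variances, so the background correlations may be arbitrarily strong. However, the guarantee is for one fixed pair $(\Sigma_0,\Sigma)$ and an independent random $A$. It does not provide a matrix that works for all pairs, and it has no matching lower bound.

In this paper we ask what a design that works for all pairs costs, and how the cost falls if the analyst can afford $k$ matrices instead of one.

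There is a simple reason to expect a cost. Suppose $A$ has orthonormal rows and columns of equal norm. Then $\Sigma_0=\frac12I+\frac{p}{2m}A^TA$ has unit diagonal, yet each sketched coordinate has variance of order $p/m$. Changing one entry by $\gamma$ moves the sketched covariance by only about $\gamma m/p$. The background can therefore mask the change. With $k$ matrices, it must divide its variance among $k$ row spaces.

Our main result determines the resulting tradeoff among compression, sample size and the number of matrices, up to absolute constants. The lower bound applies to all matrices. The upper bound holds down to the dimension-counting limit $km^2\asymp dp$, with no logarithmic loss in either $m$ or $n$.

## II. Problem Setup and Main Result

### A. Notation, Setup, and Related Work

We write $\|M\|$ for the operator or Euclidean norm, $\|M\|_F$ for the Frobenius norm, and $\|M\|_1,\|M\|_\infty$ for entrywise norms. The submatrix with rows $R$ and columns $S$ is $[M]_{RS}$. For a random variable, $\|Z\|_{(s)}=(\mathbb E|Z|^s)^{1/s}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

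Let $\mathcal C$ be the set of positive definite $p\times p$ matrices with diagonal entries at most 1. For $\Sigma_0,\Sigma\in\mathcal C$, put $\Gamma=\Sigma-\Sigma_0$. Following [1], we test

$$H_0:\Gamma=0\qquad\text{against}\qquad H_1:\Gamma\ne0\text{ is $d$-distributed and }\Gamma_{\min}\ge\gamma. \tag{1}$$

Here *$d$-distributed* means that each row has at most $d$ nonzeros, and $\Gamma_{\min}$ is the smallest magnitude of a nonzero entry.

A *design* consists of matrices $A_1,\dots,A_k\in\mathbb R^{m\times p}$ and sample sizes $n_1+\dots+n_k=n$. For each $t$, the analyst observes $n_t$ copies of $A_tX$ with $X\sim\mathcal N(0,\Sigma)$. All observations are independent. The design is *reusable* if, for every $\Sigma_0\in\mathcal C$, some test has error probability at most $1/10$ under $H_0$ and under every alternative in (1). The test may depend on $\Sigma_0$, but the design may not.

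The closest work is [1]. It builds on [2], where a fixed $d$-distributed matrix is recovered from its sketch with $m$ of order $\sqrt{dp}\log p$, and where the dimension count $m^2\gtrsim dp$ appears. Azizyan, Krishnamurthy and Singh [3] study estimation with a fresh random projection for each sample, and find that compression costs a factor $(p/m)^2$. Rank-one measurements, which we use locally, are analyzed in [4].

Tradeoffs between shared randomness and sample size are known for distributed testing of discrete distributions [5] and Gaussian means [6]. In that literature, lower bounds come from choosing the *alternative* after seeing the channels. Our lower bound chooses the *null*. Attacks on reused linear sketches have also been studied for norm estimation [7], [8]. We know of no earlier result on the sample complexity of reusable designs for (1).

### B. Choice of the Sketching Matrices

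The design has a sparse part, which detects changes that can be isolated in a pair of pools, and a dense part, which detects the others. As in [1], [2], [9], the sparse part is built from an expander. We need its degree to be constant, because larger pools admit more background noise.

**Definition 1.** *Let $\delta=20100$. A $(b,s)$-pooling of $[p]$ is a list of $\delta$ partitions of $[p]$, each into $b$ parts of equal size, such that every $\mathcal X\subset[p]$ with $|\mathcal X|\le s$ meets at least $0.99\,\delta|\mathcal X|$ of the $\delta b$ parts.*

Assume $km^2\ge Cdp$. Put $m_0=3\delta+1$ and $\rho=10^{-6}$. We assume $m\ge m_0$ until Section III-C. Let $\mu$ be the largest power of two not exceeding $m/m_0$.

By appending coordinates that are identically zero, we may assume that $p=\mu L$, where $L$ is a power of two exceeding a large absolute constant. This changes $p$ by a constant factor, and the upper bound will use only positive semidefiniteness. We use the largeness of $L$ without further comment. If $k>L^2/\rho$, we use only $L^2/\rho$ matrices. Since $d\le\mu L$, after these reductions we have

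$$dL\le\rho k\mu,\qquad k\le L^2/\rho. \tag{2}$$

The quantity $\nu=L(1+L/k)$ is of order $(p/m)(1+p/(km))$ in the original parameters. Set $h=\mu L^{-0.01}$ and

$$(q,r)=\begin{cases}(1,\ \lceil L^{0.2}\rceil),&k\le L^{0.1},\\ (\lceil k^{0.9}\rceil,\ 1),&k>L^{0.1},\end{cases}\qquad r_0=\lfloor\rho r\rfloor .$$

In both cases,

$$r\le\mu,\qquad qL^{-0.04}\ge\sqrt{k/r}. \tag{3}$$

For the first inequality, note that $k\le L^{0.1}$ and (2) force $\mu\ge L^{0.9}$.

Let $\kappa$ be the largest power of two not exceeding $\max\{1,\min(L,\rho k)\}$. Fix a $(\mu,400h)$-pooling, whose parts we call *pools*, and a $(\kappa\mu,d)$-pooling, whose parts we call *cells*. Both exist by Lemma 4 in Appendix A. Indeed, if $\kappa=L$ the cells are singletons, and otherwise (2) gives $d\le2\kappa\mu/L$.

Divide each cell partition into $\mu$ *groups* of $\kappa$ cells. For a group $g$, let $\Psi_g\in\{0,1\}^{\kappa\times p}$ have the indicators of its cells as rows. The sketch $A_tX$ consists of the following $m_0\mu\le m$ coordinates:

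- $u_t^TX_R$ and $v_t^TX_R$ for every pool $R$;
- $w_t^T\Psi_gX$ for every group $g$;
- the vector $B_tX\in\mathbb R^\mu$.

The weights come from the next lemma, which is proved in Appendix A.

**Lemma 1.** *There are $u_t,v_t\in\{\pm1\}^L$, $w_t\in\mathbb R^\kappa$ and $B_t\in\mathbb R^{\mu\times p}$, for $t\in[k]$, with the following properties.*

*(i) The averages over $t$ of $u_tu_t^T$, $v_tv_t^T$ and $B_t^TB_t$ have norm at most $C(1+L/k)$. The average of $w_tw_t^T$ has norm at most 2.*

*(ii) If $M\in\mathbb R^{L\times L}$ has at most $q$ nonzeros, then $|u_t^TMv_t|\ge\|M\|_F/4$ for at least $k/32$ indices $t$.*

*(iii) If $W\in\mathbb R^{p\times\kappa}$, then $\|Ww_t\|\ge\|W\|_F/4$ for at least $k/32$ indices $t$.*

*(iv) Let $W_1,\dots,W_r\in\mathbb R^{p\times\kappa}$ each have at most $dL$ nonzeros. Let $J\subset[p]$ satisfy $|J|\le\rho\mu$, and let $W_a'$ be $W_a$ with its rows in $J$ set to zero. Suppose the $W_a'$ have pairwise disjoint sets of nonzero rows. Then, for any orthogonal projections $Q_1,\dots,Q_k$ of corank $r_0$ on $\mathbb R^\mu$, there is an $a$ such that*

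$$\|Q_tB_tW_aw_t\|\ge L^{-0.01}\|W_a'\|_F$$

*for at least $k/64$ indices $t$.*

### C. Main Result

Give each matrix two batches of $N=\lfloor n/(2k)\rfloor$ samples. Let $\Delta_t$ and $\Delta_t'$ be the sample covariances of the two unsketched batches, each minus $\Sigma_0$.

The test first discards measurements on which the background is too strong. Since $\Sigma_0$ has diagonal at most 1, Lemma 1(i) bounds the average over $t$ of each of

$$u_t^T[\Sigma_0]_{RR}u_t,\qquad v_t^T[\Sigma_0]_{SS}v_t,\qquad w_t^T\Psi_g\Sigma_0\Psi_g^Tw_t,\qquad \mu^{-1}\operatorname{tr}(B_t\Sigma_0B_t^T)$$

by $C\nu$. For the third quantity, use $\operatorname{tr}(\Psi_g\Sigma_0\Psi_g^T)\le L^2/\kappa\le C\nu$.

Let $G_{RS}$ be the set of $t$ for which the first two quantities are at most $C_\star\nu$. Define $G_g$ in the same way from the last two. By Markov's inequality, a suitable absolute constant $C_\star$ makes each of these sets omit at most $k/128$ indices.

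Let $Q_t$ be the projection that removes the top $r_0$ eigenvectors of $B_t\Sigma_0B_t^T$. For pools $R,S$, positions $i,j\in[L]$ and groups $g$, define

$$U_{RSij}=\frac1k\sum_{t\in G_{RS}}u_t(i)v_t(j)\;u_t^T[\Delta_t]_{RS}v_t,$$

$$V_g=\frac1k\sum_{t\in G_g}\big\langle Q_tB_t\Delta_t\Psi_g^Tw_t,\ Q_tB_t\Delta'_t\Psi_g^Tw_t\big\rangle .$$

These can be computed in polynomial time from the sketched data and $\Sigma_0$. We reject $H_0$ when

$$T=\max\left\{\max_{R,S,i,j}|U_{RSij}|,\ \max_g\Big(\frac{|V_g|}{\mu\sqrt{k/r}}\Big)^{1/2}\right\}\ \ge\ \eta=C_1\nu\sqrt{\frac{\log p}{kN}}, \tag{4}$$

where $C_1$ is a large absolute constant.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $p\ge4$, $1\le m,d\le p$ and $k\ge1$. For $0<\gamma\le1/8$, put*

$$n_\star=\Big(\frac pm\Big)^2\Big(1+\frac p{km}\Big)^2\,\frac{\log p}{\gamma^2}. \tag{5}$$

*(a) If $km^2\ge Cdp$, there are matrices $A_1,\dots,A_k$, not depending on $\gamma$, that give a reusable design whenever $n\ge Cn_\star$.*

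*(b) If $km^2\ge p$, every reusable design has $n\ge cn_\star$.*

*(c) If $km^2\le dp/4$, then for any $A_1,\dots,A_k$ there is a $\gamma>0$ for which no sample size gives a reusable design.*

The same formula governs the single random sketch of [1] when its randomness is limited.

**Corollary 1.** *Let $m\ge C\sqrt{dp}$. Suppose one matrix is drawn uniformly from a fixed list of $k$ matrices, revealed to the analyst, and applied to all $n$ samples. Include the draw in the error probabilities. For the best list, the least $n$ that serves all pairs in (1) is of order $n_\star$.*

**Remark 1** (The tradeoff). For $k=(p/m)^\alpha$ with $0\le\alpha\le1$, the sample size scales as $(p/m)^{4-2\alpha}$. Further matrices do not lower it, although they permit a smaller $m$. In Corollary 1, the first $\log_2(p/m)$ random bits reduce the order of the sample size by a factor of four per bit, and later bits give no further gain.

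**Remark 2** (One sketch). The theorem of [1] asks for $n\gtrsim(p/m)^4\gamma^{-2}\log^4p$ and $\sqrt{dp\,\Gamma_{\max}/\Gamma_{\min}}\,\log p\lesssim m\lesssim p/\log p$, where $\Gamma_{\max}=\|\Gamma\|_\infty$. For $k=1$, Theorem 1 asks only for $n\gtrsim(p/m)^4\gamma^{-2}\log p$ and $m\gtrsim\sqrt{dp}$, and one matrix serves all pairs. A majority vote over $O(\log p)$ repetitions gives the polynomially small error probability of [1].

**Remark 3** (Gaussian sketches). Remark 4 of [1] asks whether Gaussian matrices might perform better. As reusable sketches, they are much worse. Let $p$ be large and $m\le p/2$, and let $A=[a_1,A']$ have independent standard normal entries. Put $x=A'^T(A'A'^T)^{-1}a_1$. Its direction is uniform by rotation invariance. Standard singular value bounds therefore give $\|x\|\le C\sqrt{m/p}$ and $\|x\|_\infty\le C\sqrt{m\log p}/p$ with probability at least $0.9$.

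Take $y=(0,x/\|x\|_\infty)$, $\Sigma_0=\frac12(I+yy^T)$ and $\Gamma=\gamma e_1e_1^T$. Since $Ay=a_1/\|x\|_\infty$, we have $a_1^T(A\Sigma_0A^T)^{-1}a_1\le2\|x\|_\infty^2$. The Kullback–Leibler divergence per sample is then at most $C\gamma^2\|x\|_\infty^4$. Hence $n\ge cp^4/(m^2\gamma^2\log^2p)$, which exceeds (5) by a factor of order $m^2/\log^3p$.

**Remark 4** (Limitations). The constants in (a) are very large, and the matrices come from the probabilistic method. The upper bound relies on the separation $\Gamma_{\min}\ge\gamma$ used in [1]. We do not locate the transition inside the window $dp/4<km^2<Cdp$.

## III. Proof of Theorem 1

Parts A and B analyze the test (4) under the two hypotheses, and part C deduces (a). Part D proves (b) and (c). Part E proves the corollary.

### A. Analysis under $H_0$

**Proposition 1.** *If $N\ge s:=\lceil4\log p\rceil$ and $C_1$ is large enough, then under $H_0$ we have $\mathbb P[T\ge\eta]\le1/p$.*

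*Proof:* Lemma 5 and the definition of $G_{RS}$ give

$$\|U_{RSij}\|_{(s)}\le C\nu\sqrt{s/(kN)}. \tag{6}$$

Fix $g$. For $t\in G_g$, put $\Lambda_t=Q_tB_t\Sigma_0B_t^TQ_t$ and $z_t=Q_tB_t\Delta_t'\Psi_g^Tw_t$. Because the top $r_0$ eigenvalues have been removed,

$$\|\Lambda_t\|_F^2\le\|\Lambda_t\|\operatorname{tr}\Lambda_t\le\frac{(C_\star\mu\nu)^2}{r_0+1}\le\frac{C\mu^2\nu^2}r .$$

Apply Lemma 5 conditionally on the second batches, and then average over them. This gives

$$\|V_g\|_{(s)}\le\frac Ck\sqrt{\frac{s\nu}N}\ \Big\|\sum_{t\in G_g}z_t^T\Lambda_tz_t\Big\|_{(s/2)}^{1/2}.$$

If $e$ is a unit eigenvector of $\Lambda_t$ with eigenvalue $\lambda$, then Lemma 5 gives $\|\langle e,z_t\rangle\|_{(s)}^2\le Cs\nu\lambda/N$. Expanding in the eigenbasis and using the triangle inequality, we get $\|z_t^T\Lambda_tz_t\|_{(s/2)}\le Cs\nu\|\Lambda_t\|_F^2/N$. Therefore

$$\|V_g\|_{(s)}\le C\,\frac{\nu^2s}{kN}\,\mu\sqrt{k/r}. \tag{7}$$

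By Markov's inequality, each statistic exceeds $e$ times its moment bound with probability at most $p^{-4}$. There are at most $2\delta^2p^2\le p^3$ statistics, so a union bound finishes the proof. ∎

### B. Analysis under $H_1$

**Proposition 2.** *Under every alternative in (1), either $|\mathbb EU_{RSij}|\ge\gamma/700$ for some $R,S,i,j$, or $\mathbb EV_g\ge\gamma^2\mu\sqrt{k/r}/512$ for some $g$.*

We begin with a weighted form of expansion that has no restriction on the support. For $f:[p]\to[0,\infty)$, write $f(R)=\sum_{i\in R}f(i)$.

**Lemma 2.** *Let $f\ne0$. Draw $i$ with probability proportional to $f(i)$, and draw $R$ uniformly from the $\delta$ pools containing $i$. With probability at least $0.92$,*

$$f(R)\le\max\{\tfrac43f(i),\ \|f\|_1/h\}.$$

*Proof:* The claim is trivial if $h\le1$, so assume $h>1$. Let $\mathcal Z$ be the family of pools with $f(R)>\|f\|_1/h$. Then $|\mathcal Z|\le\delta h$. We claim that every $\mathcal X\subset[p]$ satisfies

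$$\sum_{R\in\mathcal Z}(|\mathcal X\cap R|-1)_+\le0.02\,\delta|\mathcal X|. \tag{8}$$

For $|\mathcal X|\le400h$, this follows from Definition 1. A larger set splits into at most $0.01|\mathcal X|/h$ pieces of size at most $400h$. Each piece $\mathcal X'$ satisfies $\sum_{R\in\mathcal Z}|\mathcal X'\cap R|\le\delta h+0.01\delta|\mathcal X'|$. Summing over the pieces proves (8).

Integrating (8) over the level sets of $f$ gives

$$\sum_{R\in\mathcal Z}\big(f(R)-\max_Rf\big)\le0.02\,\delta\|f\|_1.$$

A pair $(i,R)$ violates the lemma exactly when $R\in\mathcal Z$ and $f(i)<\frac34f(R)$. The violating elements of such an $R$ have total weight at most $4(f(R)-\max_Rf)$. Indeed, if the heaviest element violates, then $f(R)<4(f(R)-\max_Rf)$. Otherwise their weight is at most $f(R)-\max_Rf$. Summing over $R$ and dividing by $\delta\|f\|_1$ bounds the failure probability by $0.08$. ∎

Let $\Omega\subset[p]^2$ be the support of $\Gamma$, and put $W_g=\Gamma\Psi_g^T$. Each $W_g$ has at most $dL$ nonzeros. Each row index is nonzero in at most $\delta d$ of these matrices. The next lemma says that a change which cannot be isolated must be large.

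**Lemma 3.** *Suppose no product $R\times S$ of pools contains between $1$ and $q$ points of $\Omega$. Then there are groups $g_1,\dots,g_r$ and a set $J$ such that $W_{g_1},\dots,W_{g_r}$ and $J$ satisfy the hypotheses of Lemma 1(iv), and*

$$\|W_{g_a}'\|_F^2\ge\tfrac14\gamma^2q\mu L^{-0.02}\qquad\text{for every }a.$$

*Proof:* Write $\omega(R,S)=|\Omega\cap(R\times S)|$, and let $d_i$ be the number of nonzeros in row $i$ of $\Gamma$. Draw $(i,j)$ uniformly from $\Omega$. Then draw pools $R\ni i$ and $S\ni j$ uniformly and independently.

We apply Lemma 2 three times: to the support of row $i$ given $i$, to the weights $d_j$, and to the weights $\omega(\cdot,S)$ given $S$. With probability at least $0.76$, all of the following hold:

$$\omega(i,S)\le\max\{\tfrac43,\ d_i/h\},\qquad \omega([p],S)\le\max\{\tfrac43d_j,\ |\Omega|/h\},$$

$$\omega(R,S)\le\max\{\tfrac43\omega(i,S),\ \omega([p],S)/h\}.$$

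On this event,

$$\omega(R,S)\le\max\Big\{\frac{16}9,\ \frac{4d_i}{3h},\ \frac{4d_j}{3h},\ \frac{|\Omega|}{h^2}\Big\}.$$

By hypothesis, $\omega(R,S)\ge q+1\ge2$ always. Since $\Omega$ is symmetric, it follows that

$$|\Omega|>qh^2\qquad\text{or}\qquad\mathbb P[d_j>\tfrac34qh]\ge0.38. \tag{9}$$

Consider triples formed by a point $(i,j)\in\Omega$ and a cell containing $j$. Call a triple *clean* if $j$ is the only element of that cell in the support of row $i$. That support meets at least $0.99\delta d_i$ cells, so it meets at least $0.98\delta d_i$ cells exactly once. Thus at least a fraction $0.98$ of the triples are clean. Distinct clean triples give distinct entries of the matrices $W_g$, each of magnitude at least $\gamma$.

Put $\tau=qh^2/(2\mu)=q\mu L^{-0.02}/2$. Call $g$ *rich* if $W_g$ has at least $\tau$ entries of magnitude at least $\gamma$.

In the first case of (9), the $\delta\mu$ groups share more than $1.96\,\delta\mu\tau$ clean triples, so some group is rich. In the second case, at least two thirds of the triples with $d_j>\frac34qh$ are clean. Hence some such $j$ and some cell containing it give at least $qh/2\ge\tau$ clean triples, and again some group is rich. If $r=1$, take this group and $J=\emptyset$.

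It remains to treat $k\le L^{0.1}$, where $q=1$. Here (2) gives $d<\frac34h$, so the first case of (9) holds. The groups that are not rich account for at most $\delta\mu\tau$ clean triples. The number of rich groups is therefore at least

$$0.96\,\delta\mu\tau/(dL)\ge\delta\tau/k.$$

Draw $g_1,\dots,g_r$ independently and uniformly from the rich groups. Let $J$ be the set of rows that are nonzero in $W_{g_a}$ for at least two indices $a$. For a fixed $g$, the number of nonzero rows shared by $W_g$ and $W_{g'}$, summed over all $g'$, is at most $dL\cdot\delta d$. Using $d\le k\mu/L$ and $\mu=2\tau L^{0.02}$, we obtain

$$k\,\mathbb E|J|\le\frac{r^2k^2d^2L}{\tau}\le4r^2k^4L^{-0.96}\tau\le16L^{-0.16}\tau\le\frac\tau2 .$$

Fix a draw with $k|J|\le\tau/2$. Then $|J|\le\rho\mu$. Zeroing the rows in $J$ makes the sets of nonzero rows disjoint, and removes at most $\kappa|J|\le\tau/2$ entries from each matrix. Each matrix keeps at least $\tau/2$ entries of magnitude at least $\gamma$. ∎

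*Proof of Proposition 2:* Suppose first that some $M=[\Gamma]_{RS}$ has between $1$ and $q$ nonzeros. By Lemma 1(ii),

$$\sum_{i,j}M_{ij}\,\mathbb EU_{RSij}=\frac1k\sum_{t\in G_{RS}}(u_t^TMv_t)^2\ge\Big(\frac1{32}-\frac1{128}\Big)\frac{\|M\|_F^2}{16}\ge\frac{\gamma\|M\|_1}{700}.$$

This gives the first conclusion.

Otherwise Lemma 3 applies, and Lemma 1(iv) selects a group $g=g_a$. At least $k/128$ of the indices supplied by Lemma 1(iv) lie in $G_g$. The two batches are independent, so

$$\mathbb EV_g=\frac1k\sum_{t\in G_g}\|Q_tB_tW_gw_t\|^2\ge\frac{\gamma^2q\mu L^{-0.04}}{512}.$$

The second conclusion now follows from (3). ∎

### C. Combining Propositions 1 and 2

Let $n\ge Cn_\star$. By (2), $N\ge\lceil4\log p\rceil$, so Proposition 1 bounds the error under $H_0$. Moreover, $\eta/\gamma$ can be made smaller than any given absolute constant by increasing $C$.

Under $H_1$, let $f$ be the statistic supplied by Proposition 2. It is a polynomial of degree at most four in Gaussian variables, and $\|f\|_{(2)}\ge|\mathbb Ef|$. If the test accepts, then $|f|\le x|\mathbb Ef|$ with $x=\max\{700\eta/\gamma,\ 512\eta^2/\gamma^2\}$. By Lemma 6, this has probability at most $1/10$ when $C$ is large. This proves (a) for $m\ge m_0$.

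Now let $m<m_0$. Carry out the construction with $m_0$ rows and $\lfloor k/(2m_0^2)\rfloor$ matrices. Then $\mu=r=1$ and $Q_t=1$. Replace each $A_t$ by the one-row sketches $(a+b)^T$ and $(a-b)^T$, for all pairs $a^T,b^T$ of its rows, and give each of these its own two batches. Estimate $a^T\Sigma b$ by one quarter of the difference of the two sample variances.

With these estimates, the statistics have the same means and degrees as before. Every one-row sketch used in a retained summand has null variance at most $4C_\star\nu$. Thus Lemma 5 again gives (6), and applying it twice gives (7). The sample size grows by a constant factor. This completes (a).

### D. The Converse Bounds

For (c), consider symmetric block diagonal matrices with $\lfloor p/d\rfloor$ blocks of size $d$. They form a space of dimension greater than $dp/4$. The equations $A_t\Gamma A_t^T=0$ impose at most $km^2$ linear conditions, so they have a nonzero solution in this space. Scale it so that $\|\Gamma\|<1/2$, and take $\Sigma_0=I/2$. The two hypotheses then give identical observations.

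Part (b) follows from the next proposition. In this subsection, $p,m,k$ have their original values. Put

$$a=\frac12+\frac p{8km},\qquad \xi=\frac{256\gamma^2m^2}{a^2p^2}.$$

**Proposition 3.** *Suppose $km^2\ge p$ and $n\xi\le(\log p)/100$. For every design, there are a $\Sigma_0\in\mathcal C$ and a prior on $1$-distributed alternatives whose mixture is within total variation distance $0.35$ of the null.*

*Proof:* Adding rows can only help the analyst, so assume every $A_t$ has rank $m$. Put $\pi_t=n_t/n$ and $\beta_t=\frac12(\pi_t+1/k)$.

*The null.* We use a simultaneous variant of the leverage score reweighting of [10]. Minimize

$$\sum_t\beta_t\log\det\big(A_t\operatorname{diag}(x)A_t^T\big)+\frac{2m}p\sum_i\frac1{x_i}$$

over $x\in(0,1]^p$. The minimum is attained, because the objective tends to infinity as $\min_ix_i\to0$.

At a minimizer, let $D=\operatorname{diag}(x)^{1/2}$. Let $P_t$ be the projection onto the row space of $A_tD$, and put $\bar P=\sum_t\beta_tP_t$. The first-order conditions say that $x_i\bar P_{ii}\le2m/p$, with equality when $x_i<1$. Since $\operatorname{tr}\bar P=m$, at least $p/2$ indices have $x_i=1$. Choose disjoint sets $\mathcal I_1,\mathcal I_2$ of such indices, each of size $\lfloor p/4\rfloor\ge p/8$. Define

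$$\Theta=\frac12I+\frac p{4m}\bar P,\qquad\Sigma_0=D\Theta D .$$

The first-order conditions show that $\Sigma_0\in\mathcal C$.

Let $F_t=(A_t\Sigma_0A_t^T)^{-1/2}A_tD$ and $K_t=F_t^TF_t$. We have $F_t\Theta F_t^T=I$, $F_tP_t=F_t$ and $\Theta\succeq aP_t$. Hence $F_tF_t^T\preceq I/a$ and $K_t\preceq P_t/a$. It follows that

$$\sum_{t'}\pi_{t'}K_{t'}\preceq\frac2a\bar P\preceq\frac{8m}{ap}\Theta.$$

Since $\operatorname{tr}(K_t\Theta)=m$, we obtain

$$0\le\operatorname{tr}(K_tK_{t'})\le\frac m{a^2},\qquad\sum_{t'}\pi_{t'}\operatorname{tr}(K_tK_{t'})\le\frac{8m^2}{ap}. \tag{10}$$

*The alternatives.* Draw $(i,j)$ uniformly from $\mathcal I_1\times\mathcal I_2$, and put $\Gamma=\gamma(e_ie_j^T+e_je_i^T)$. Then $\Sigma_0+\Gamma=D(\Theta+\Gamma)D\in\mathcal C$. After whitening, sketch $t$ has covariance $I$ under the null and $I+M_t$ under the alternative. Here $M_t=F_t\Gamma F_t^T$, and $\|M_t\|\le1/4$.

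If $f_i$ denotes column $i$ of $F_t$, then

$$M_t^2\preceq2\gamma^2\big(\|f_j\|^2f_if_i^T+\|f_i\|^2f_jf_j^T\big).$$

The indices $i,j$ are independent, and $\mathbb Ef_if_i^T$ and $\mathbb Ef_jf_j^T$ are both at most $\frac8{ap}I$. Therefore

$$\mathbb EM_t^2\preceq(\xi/m)I,\qquad\mathbb E\|M_t\|_F^2\le\xi. \tag{11}$$

*The second moment.* We use the standard second moment method for Gaussian covariance mixtures (see, e.g., [11]). Let primes denote an independent draw of the alternative. Gaussian integration shows that the null expectation of the product of the two likelihood ratios is $e^Y$, where

$$Y=-\frac12\sum_tn_t\log\det(I-M_tM_t').$$

Since $\|M_tM_t'\|\le1/16$, the power series of the logarithm gives $|Y|\le\frac12(|Y_1|+Y_2)$, where

$$Y_1=\sum_tn_t\operatorname{tr}(M_tM_t'),\qquad Y_2=\sum_tn_t\|M_tM_t'\|_F^2 .$$

By (11), $\mathbb EY_2\le n\xi^2/m\le16n\xi/p$. For $Y_1$, note that

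$$\operatorname{tr}(M_tM_t')=2\gamma^2\big([K_t]_{ii'}[K_t]_{jj'}+[K_t]_{ij'}[K_t]_{ji'}\big).$$

Treat the two terms separately, and bound each mean square by $(8/p)^4$ times the sum over all $i,j,i',j'\in[p]$. By (10) and $km^2\ge p$,

$$\|Y_1\|_{(2)}\le\frac{256\gamma^2}{p^2}\Big(\sum_{t,t'}n_tn_{t'}\big(\operatorname{tr}K_tK_{t'}\big)^2\Big)^{1/2}\le n\xi\sqrt{\frac{8a}{mp}}\le n\xi\sqrt{\frac5p}. \tag{12}$$

Condition the prior on the event $\sum_tn_t\|M_t\|_F^2\le10n\xi$. By (11), this event has probability at least $0.9$. For two draws from the conditioned prior, Cauchy–Schwarz gives $|Y|\le10n\xi$, and so $e^Y-1\le|Y|e^{10n\xi}$. The $\chi^2$ divergence of the conditioned mixture from the null is therefore at most

$$\frac{e^{10n\xi}}{0.81}\cdot\frac{n\xi}2\Big(\sqrt{\frac5p}+\frac{16}p\Big)\le\frac{7n\xi\,e^{10n\xi}}{\sqrt p}\le0.07\,p^{-0.4}\log p\le\frac14 .$$

Its total variation distance from the null is thus at most $1/4$. Removing the conditioning adds at most $0.1$. ∎

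A reusable design needs total variation distance at least $0.8$. Hence it has $n>(\log p)/(100\xi)\ge cn_\star$. This proves (b) and completes the proof of Theorem 1.

### E. Proof of Corollary 1

For the lower bound, construct the null and the prior above with $\beta_t=1/k$. Condition on the drawn index $t$, and repeat the calculation with $n_t=n$. Only (12) changes. The first bound in (10) now gives $\|Y_1\|_{(2)}\le n\xi/m\le n\xi/\sqrt p$. So, if $n\xi\le(\log p)/100$, the total variation distance is at most $0.35$ for every $t$, and hence also jointly with $t$.

For the upper bound, let $\ell$ be a large absolute constant. Construct matrices $A_1,\dots,A_{k'}$ as in Section II-B with at most $m/\ell$ rows, where $k'\le k$ is the number kept in (2). Use $N=\lfloor n/2\rfloor$.

Consider the individual retained summands of $U$ and $V$, without the averaging factor. The proof of Proposition 1, applied to a single $t$, shows that under $H_0$ these summands are bounded by

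$$C\nu\sqrt{\frac{\log p}N}\qquad\text{and}\qquad\frac{C\nu^2\mu\log p}{N\sqrt r}, \tag{13}$$

respectively, except with probability $1/p$. Under $H_1$, the proof of Proposition 2 gives at least $k'/128$ indices $t$ for which one retained summand has absolute mean at least $\gamma/4$ or $\gamma^2\mu/(4\sqrt r)$, respectively.

We reach one of these indices with a standard disperser. There are maps $\phi_1,\dots,\phi_\ell:[k]\to[k']$ such that every set of at least $k'/128$ indices contains some $\phi_l(\sigma)$ for at least $0.99k$ values of $\sigma$. Indeed, uniformly random maps fail with probability at most $4^k(127/128)^{\ell k/100}<1$.

Let matrix $\sigma$ in the list be the stack of $A_{\phi_1(\sigma)},\dots,A_{\phi_\ell(\sigma)}$. Reject if any of its retained summands exceeds (13) in absolute value. The null error is at most $\ell/p\le1/10$. For $n\ge Cn_\star$, Lemma 6 bounds the error under $H_1$ by $0.01+0.09$. ∎

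## Appendix A: Auxiliary Results

The first lemma is the usual random construction of a lossless expander, with parts of equal size.

**Lemma 4.** *There is an absolute constant $c_0>0$ such that, whenever $b$ divides $p$, a $(b,\ c_0b(b/p)^{0.005})$-pooling exists.*

*Proof:* Choose the partitions independently and uniformly. For a set of size $s$, reveal the parts containing its elements one at a time. Each of the $\delta s$ steps repeats an earlier part with conditional probability at most $s/b$. Hence more than $0.01\delta s=201s$ repeats occur with probability at most $2^{\delta s}(s/b)^{201s}$.

A union bound over sets of size $s$ gives $[e2^\delta(p/b)(s/b)^{200}]^s$. In the stated range this is at most $4^{-s}$, provided $c_0$ is small. The sum over $s\ge1$ is less than 1. ∎

**Lemma 5.** *Under $H_0$, for fixed vectors $x_t,y_t$ and $2\le s\le N$,*

$$\Big\|\sum_tx_t^T\Delta_ty_t\Big\|_{(s)}\le C\sqrt{\frac sN}\Big(\sum_t\sigma_t^2\Big)^{1/2},\qquad\text{where }\sigma_t^2=(x_t^T\Sigma_0x_t)(y_t^T\Sigma_0y_t).$$

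*Proof:* Each centered product $(x_t^TX)(y_t^TX)-x_t^T\Sigma_0y_t$ has subexponential norm at most $C\sigma_t$. Integrating Bernstein's inequality [12, Theorem 2.8.1] bounds the left side by $C\sqrt{s/N}(\sum_t\sigma_t^2)^{1/2}+C(s/N)\max_t\sigma_t$. The first term dominates because $s\le N$. ∎

**Lemma 6** (Carbery–Wright [13])**.** *If $f$ is a polynomial of degree at most four in a Gaussian vector and $\|f\|_{(2)}>0$, then $\mathbb P[\,|f|\le x\|f\|_{(2)}]\le Cx^{1/4}$ for all $x>0$.*

*Proof of Lemma 1:* Let $u_t,v_t$ have independent uniform signs, and let $B_t$ have independent $\mathcal N(0,1/\mu)$ entries. An $a\times b$ matrix with independent sign or standard normal entries has norm at most $C(\sqrt a+\sqrt b)$ with probability at least $0.99$ [12, Theorem 4.4.5]. This gives the first three bounds in (i) with probability at least $0.97$.

*Choice of $w_t$, and (iii).* If $\kappa=1$, take $w_t=1$. Otherwise $\kappa\le\rho k$, and we use a Kashin-type frame [14]. For standard Gaussian $w_t$, symmetrization and contraction give

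$$\mathbb E\sup_{\|x\|=1}\Big|\frac1k\sum_t|\langle w_t,x\rangle|-\sqrt{2/\pi}\Big|\le4\sqrt{\kappa/k}.$$

The matrix with rows $w_t^T$ has expected norm at most $\sqrt k+\sqrt\kappa$. By Markov's inequality, we can therefore fix $w_t$ such that, for all $x$,

$$\frac1k\sum_t|\langle w_t,x\rangle|\ge\frac{\|x\|}2,\qquad\frac1k\sum_t\langle w_t,x\rangle^2\le2\|x\|^2.$$

This completes (i). Apply these bounds to the rows of $W$. By Minkowski's inequality, the average of $\|Ww_t\|$ is at least $\|W\|_F/2$. The average of its square is at most $2\|W\|_F^2$. The Paley–Zygmund inequality now gives (iii).

*Property (ii).* This is trivial for $q=1$. Otherwise, fix $M$ with $\|M\|_F=1$. The variable $u_t^TMv_t$ has second moment 1 and fourth moment at most 9. Hence its magnitude is at least $1/2$ with probability at least $1/16$. By Chernoff's bound, this happens for at least $k/32$ indices, except with probability $e^{-k/128}$.

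The $q$-sparse matrices of unit Frobenius norm have a $1/(4L)$-net of size at most $(12L^3)^q$. This is at most $e^{k/256}$ because $k>L^{0.1}$. Passing to a net point changes $u_t^TMv_t$ by at most $1/4$. Thus (ii) fails with probability at most $e^{-k/256}\le0.1$.

*Property (iv).* We combine a net with a small ball estimate, in the manner of [15]. Suppose (i) holds and (iv) fails. Then every $W_a'$ is nonzero, and we rescale each $W_a$ so that $\|W_a'\|_F=1$.

Let $\mathcal B_t$ be the span of the columns of $B_t$ indexed by $J$. Choose $O_t\in\mathbb R^{\mu\times r_0}$ whose nonzero columns form an orthonormal basis of the orthogonal complement of $\mathcal B_t$ in $\mathcal B_t+\ker Q_t$. Then, for each $a$, more than $63k/64$ indices $t$ satisfy

$$\operatorname{dist}\big(B_tW_a'w_t,\ \mathcal B_t+\operatorname{range}O_t\big)<L^{-0.01}.$$

Round each $W_a'$ to a point $\widetilde W_a$ in a fixed $L^{-10}$-net of the unit sphere on its support. Round each column of $O_t$ to a fixed $L^{-10}$-net of the unit ball, and call the result $\widetilde O_t$. By (i) and (2), $\|B_t\|\|w_t\|\le L^3$. This also bounds the norm of the coefficient vector $O_t^TB_tW_a'w_t$. Rounding therefore increases the distance by at most $(1+\sqrt{r_0})L^{-7}$.

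Combining this with (iii), for each $a$ there are at least $k/64$ indices $t$ with

$$\|\widetilde W_aw_t\|\ge\tfrac14,\qquad\operatorname{dist}\big(B_t\widetilde W_aw_t,\ \mathcal B_t+\operatorname{range}\widetilde O_t\big)\le2L^{-0.01}. \tag{14}$$

Now fix $J$, the net points, and the set of pairs $(a,t)$ in (14). Condition on the columns in $J$ of all the $B_t$. The nonzero rows of the $\widetilde W_a$ are pairwise disjoint and avoid $J$. Hence the vectors $B_t\widetilde W_aw_t$ for these pairs are independent isotropic Gaussians, with coordinate variance at least $1/(16\mu)$.

The subspaces in (14) have dimension at most $2\rho\mu$. Apply the bound $\mathbb P[\chi_j^2\le xj]\le(ex)^{j/2}$ with $j=\lceil\mu/2\rceil$. Each distance bound in (14) then has probability at most $(128eL^{-0.02})^{\mu/4}\le L^{-\mu/400}$. All of them hold with probability at most $L^{-rk\mu/25600}$.

It remains to count the choices. We use $\sum_{j\le x}\binom bj\le(eb/x)^x$ for $0<x\le b$, together with $dL\le\rho k\mu$ and $p\kappa\le Lk\mu$.

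- There are at most $L^{2\rho\mu}$ sets $J$.
- There are at most $(3eL^{11}/\rho)^{\rho rk\mu}\le L^{12\rho rk\mu}$ tuples $(\widetilde W_a)$.
- There are at most $(3L^{10})^{r_0k\mu}\le L^{11\rho rk\mu}$ tuples $(\widetilde O_t)$.
- There are at most $2^{rk}\le L^{\rho rk\mu}$ sets of pairs.

So the probability that (i) holds and (iv) fails is at most

$$L^{(26\rho-1/25600)rk\mu}\le L^{-10^{-5}}\le0.1.$$

The failure probabilities sum to less than 1, which proves the lemma. ∎
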